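# The Gibbs phase rule for anisotropic crystalline point processes, with first-order transitions in inhibitory area-interaction models

Claude

*Autonomous unpublished manuscript*

We consider Gibbs point processes in $\mathbb R^d$, $d\ge2$, with a translation-invariant interaction of finite range which has finitely many periodic ground states up to translation. This excludes rotation-invariant crystals. We assume a growth condition, a local Peierls condition and differentiability at the ground states, and show that at low temperature every ergodic Gibbs process locally resembles a single ground state. Under fields which split the degeneracy, any subset of these phases can coexist, on a parameter set whose dimension is bounded as the Gibbs phase rule predicts. No symmetry between the phases is needed, and dislocations and all other defects are allowed. We deduce gas–crystal coexistence for an anisotropic pair potential in every dimension $d\ge2$. We also show that the planar inhibitory area-interaction process has arbitrarily many first-order transitions for suitable non-circular convex grains, arbitrarily close to a disc.

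*Keywords:* area-interaction process; crystallization; Finner's inequality; first-order phase transition; Gibbs phase rule; Markov point process; Pirogov–Sinai theory

## 1. Introduction

The area-interaction process of Baddeley and van Lieshout (1995) has density proportional to $\beta^{n(\mathbf x)}\gamma^{-|U_{\mathbf x}|}$, where $U_{\mathbf x}$ is the union of the translates of a fixed grain by the points of $\mathbf x$. Häggström *et al.* (1999) characterized this model and gave two-component Gibbs samplers for both the attractive case $\gamma>1$ and the inhibitory case $\gamma<1$. Their study of phase transition concerns the attractive case, where a hidden symmetry and stochastic monotonicity are available (Ruelle 1971; Chayes *et al.* 1995; Dereudre and Houdebert 2021). Neither is available under inhibition, and we know of no earlier proof of a phase transition in that case.

The obstacle is shared by other models for regular patterns. A strongly inhibitory process tries to form a lattice. For spin systems, competition between periodic ground states is described by the theory of Pirogov and Sinai (1975), completed by Zahradník (1984). That theory treats each phase as a frozen pattern with sparse, weakly dependent defects. In the continuum a lattice can be translated at no cost and deformed slowly at little cost. One then expects neither exponential mixing nor a convergent cluster expansion, and in the plane the position of the lattice is generally not even remembered over long distances (Richthammer 2007).

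The extensions of Pirogov–Sinai theory to point processes that we know of concern fluid phases (Bricmont *et al.* 1985; Lebowitz *et al.* 1999; Dereudre and Renaud-Chan 2026). Other recent continuum transitions rely on a modified Kac potential (He *et al.* 2025), a specially constructed potential of infinite range (OpenAI 2026) or hyperbolic geometry (Bowen *et al.* 2026). Crystalline phases at positive temperature have been obtained for particles on a lattice (see He 2026 and the references therein), and for continuum models which exclude dislocations by definition (Heydenreich *et al.* 2014; Gaál 2019).

In this paper we obtain the main qualitative conclusions of Pirogov–Sinai theory for unrestricted point processes with finitely many crystalline ground states up to translation, under conditions (A1)–(A3) below. A phase is identified by its local pattern, including the orientation. We do not claim positional long-range order, or that a phase consists of only one Gibbs process. Finiteness forces the interaction to be anisotropic, and the inhibitory model with an exactly circular grain remains open.

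The paper is organized as follows. Section 2 states the general results and applies them to gas–crystal coexistence. In Section 3 we show that two pieces of the same crystal can be joined at a cost per unit area much smaller than that of an interface between different crystals. Interpolation across a collar is a familiar device in elasticity; see Kotecký and Luckhaus (2014) for a version at positive temperature.

Section 4 contains the main step. We favour one phase by an auxiliary field just strong enough to make it dominant. Finner's (1992) inequality and the gluing construction then bound its partition function in every domain, up to a small surface term. This takes the place of the cluster expansion. The field is removed by a summation over external contours in the spirit of Zahradník (1984). Section 5 completes the general proofs, and Section 6 treats the area-interaction process.

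## 2. Low-temperature phases

In this section we introduce the models and state the general results. Let $d\ge2$, let $B_r$ be the closed ball of radius $r$ about the origin, and let $\nu$ be the law of the unit-rate Poisson process. Configurations $\mathbf x$ are locally finite subsets of $\mathbb R^d$, and $n(\mathbf x)$ is the number of points.

An *energy density* of range $R$ is a measurable function $e$ of $\mathbf x\cap B_R$ with values in $[0,\infty]$. It defines the formal energy $H(\mathbf x)=\int e(\mathbf x-u)\,du$. By a *Gibbs process* at inverse temperature $\theta$ we mean a stationary point process, of finite intensity and locally finite energy, with the following property. Given its restriction $\mathbf y$ to the complement of a bounded Borel set $V$, its restriction to $V$ has density proportional to
$$\exp\Big\{-\theta\int_{V+B_R}e\big((\mathbf x\cup\mathbf y)-u\big)\,du\Big\}$$
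with respect to $\nu$. Adding a constant to $e$ changes nothing.

Let $G_1,\dots,G_k$ be configurations, called *ground states*, each invariant under a lattice of rank $d$. No two are translates of each other, and one may be empty. Two configurations are *$\delta$-close* in a set $D$ if there is a bijection between subsets of them which includes all their points in $D$ and moves no point by more than $\delta$. We call $\mathbf x$ *$(a,\delta,r)$-regular at $u$* if it is $\delta$-close in $u+B_r$ to some translate of $G_a$. We make three assumptions.

**(A1)** *Growth.* There is a symmetric set $\mathcal N\subset B_R$, possibly empty, such that $e(\mathbf x)=\infty$ if two points of $\mathbf x\cap B_R$ differ by an element of $\mathcal N$. For all other $\mathbf x$,
$$n(\mathbf x\cap B_1)\le C(1+e(\mathbf x)),\qquad e(\mathbf x)\le C(1+n(\mathbf x\cap B_R)).$$

**(A2)** *Peierls condition.* For all $\delta,r>0$ there are $c,r'>0$ such that $\int_{B_{r'}}e(\mathbf x-u)\,du<c$ implies that $\mathbf x$ is $(a,\delta,r)$-regular at $0$ for some $a$.

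**(A3)** *Differentiability.* The supremum of $e$ over the configurations which are $(a,\delta,R)$-regular at $0$ for some $a$ is $o(\delta)$ as $\delta\downarrow0$.

Thus $e$ vanishes on the ground states, as for the $m$-potentials of Holsztyński and Slawny (1978). No convexity is required.

**Theorem 1.** *Assume (A1)–(A3), and let $\delta,r,\eta>0$. There are $\varepsilon_0>0$ and $\theta_0<\infty$ such that the following holds whenever $\theta\ge\theta_0$ and $e'$ is an energy density of range $R$ with*
$$e/2\le e'\le 2e+\varepsilon_0. \tag{2.1}$$
*For every ergodic Gibbs process $X$ for $e'$ at inverse temperature $\theta$, there is an index $a$ such that $X$ is $(a,\delta,r)$-regular at $0$ with probability at least $1-\eta$.*

When $\delta$ and $\eta$ are small and $r$ is large, the index $a$ is unique, and we call it the *phase* of $X$. Note that Theorem 1 excludes mosaics of different crystals in comparable proportions, however large their pieces.

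We next introduce $k-1$ fields, where $k\ge2$. Let $f$ be a function of $\mathbf x\cap B_R$ with values in $\mathbb R^{k-1}$, and let $\bar f_a$ be the spatial mean of $f(G_a-u)$. We assume the following.

**(A4)** We have $|f|\le C(1+e)$. As $\delta\downarrow0$, $f(\mathbf x)-f(G)\to0$ uniformly over translates $G$ of ground states and configurations $\mathbf x$ which are $\delta$-close to $G$ in $B_R$. Adding a point without violating the hard core lowers $H$ by at most $C$, and changes $\int f(\mathbf x-u)\,du$ by at most $C$. The vectors $\bar f_1,\dots,\bar f_k$ are affinely independent.

For small $h\in\mathbb R^{k-1}$, the function $e+h\cdot f$ satisfies (2.1) after addition of a constant.

**Theorem 2.** *Assume (A1)–(A4). Let $\varepsilon>0$ be sufficiently small and $\theta\ge\theta_0(\varepsilon)$. Let $S_a$ be the set of $h$ with $|h|\le\varepsilon$ for which $e+h\cdot f$ has an ergodic Gibbs process of phase $a$. Then:*

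(i) *The sets $S_a$ are closed and cover the ball $|h|\le\varepsilon$. In phase $a$, $Ef(X)\to\bar f_a$ uniformly as $\varepsilon\to0$ and $\theta\to\infty$.*

(ii) *For each non-empty $J\subseteq\{1,\dots,k\}$ there is an $h$ at which the phases that occur are exactly those in $J$.*

(iii) *The set $\bigcap_{a\in J}S_a$ lies in a Lipschitz graph of dimension $k-|J|$. In particular, all $k$ phases coexist at exactly one $h$.*

The simplest field changes the activity. It is given by
$$f(\mathbf x)=\sum_{\xi\in\mathbf x}\chi(\xi), \tag{2.2}$$
where $\chi$ is a continuous probability density supported in $B_1$. Then $Ef(X)$ is the intensity of $X$.

**Example (gas and crystal).** Let $\psi:\mathbb R^d\to[0,1]$ be smooth, even, supported in $B_{1/8}$, and equal to 1 only at the origin. Let $b_1,\dots,b_d$ be the standard basis. Consider the pair potential $\phi$ which is infinite on $(-\frac34,\frac34)^d$ and elsewhere equals
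$$\phi(u)=-\sum_{i=1}^d\big(\psi(u-b_i)+\psi(u+b_i)\big).$$
At activity $\exp(-\theta d)$, a point $\xi$ carries the energy $d+\frac12\sum_{\xi'\ne\xi}\phi(\xi'-\xi)$. This is non-negative, since each of the $2d$ wells holds at most one point. Spreading it uniformly over $\xi+B_1$ defines $e$.

A point of small energy has a neighbour near the bottom of each well, and the hard core leaves no room for other points in the resulting lattice. Hence (A1)–(A3) hold with ground states $\emptyset$ and $\mathbb Z^d$, and (2.2) satisfies (A4). For every large $\theta$ there is therefore an activity at which a gas of intensity near 0 coexists with a crystal of intensity near 1.

## 3. Coarse-graining and a gluing construction

From now until the end of Section 5, $C$ and $c$ denote positive constants depending only on $e$, the ground states and, where present, $f$. We put $H_V(\mathbf x)=\int e'(\mathbf x-u)\,du$, the integral being over those $u$ with $u+B_R\subset V$. This is superadditive over disjoint sets $V$.

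By compactness there are $\delta_0,r_0$ such that, if $\mathbf x$ is $(a,\delta_0,r_0)$-regular at $u$ and $(b,\delta_0,r_0)$-regular within distance $d$ of $u$, then $a=b$. Call a point of $\mathbf x$ *crowded* if its cube of the unit grid contains more than $n_0$ points. We fix $n_0$ so large that small perturbations of ground states have no crowded points. By (A1) we may also assume that the number of crowded points in a region is at most $C$ times the integral of $e$ over a bounded neighbourhood of that region.

We use the parameters
$$m,\quad \ell,\quad L,\quad r,\quad \delta,\quad w,\quad \delta',\quad \varepsilon_0,\quad \theta,$$
chosen in this order. Each of $m,\delta,\delta',\varepsilon_0$ is sufficiently small, and each of $\ell,L,r,w,\theta$ sufficiently large, given its predecessors; $w$ is an integer. It is enough to prove Theorem 1 for such $\delta$ and $r$, with $\eta=2m$. We abbreviate $(a,\delta,r)$-regular to *$a$-regular*, and set
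$$\tau=\theta w^{d-1}.$$

A *cell* is a cube of the grid $w\mathbb Z^d$, in $\mathbb R^d$ or in a cubic torus $T$ made of cells. Cells are *adjacent* if their closures meet. For a set $V$ of cells, $|V|$ is their number, and $\partial V$ is the set of cells of $V$ adjacent to a cell outside $V$. The *block* $\hat z$ consists of the cell $z$ and the cells adjacent to it.

The *misfit* $M^a_z$ is $w^{-d}$ times the sum of two terms:

- the volume of the set of $u\in z$ which are not $a$-regular or lie within distance $r+1$ of the boundary of $z$;
- the number of crowded points in $z$.

It depends only on $\mathbf x\cap z$. We give $z$ the *label* $a$ if $M^a_z\le m$, and the label 0 if there is no such $a$. Let $N^a(V)$ be the number of cells of $V$ whose label is not $a$.

Call $z$ a *defect* if $H_{\hat z}\ge\kappa w^{d-1}$, where $\kappa=c_0m^{(d-1)/d}$ for a small constant $c_0$. It is essential that $m/\kappa\to0$ as $m\to0$.

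**Lemma 1.** *If $z$ is not a defect, it has a label $a\ne0$, and every cell of $\hat z$ has label $a$ or $0$.*

*Proof.* Remove from $\hat z$ a boundary layer, of width independent of $w$, so that (A2) can be applied in the remaining cube for both $(\delta_0,r_0)$ and $(\delta,r)$. Give a unit cube type $a$ if its centre is $(a,\delta_0,r_0)$-regular. By (A2), at most $C\kappa w^{d-1}$ unit cubes have no type. Neighbouring unit cubes cannot have different types.

By the isoperimetric inequality in a cube, either the cubes of a given type or all the others number at most $C\kappa^{d/(d-1)}w^d$. This is at most $mw^d/3$ if $c_0$ is small. Since there are only $k$ types, one type $a$ accounts for all but $mw^d/3$ unit cubes.

By (A2) again, the points which are regular for no ground state have volume $O(w^{d-1})$. The boundary layers and the crowded points of $z$ also contribute $O(w^{d-1})$, with constants independent of $w$. A $b$-regular point lies in a cube of type $b$. For large $w$ we conclude that $M_z^a\le m$, and that $M^b\ge1-m$ for all cells of $\hat z$ and all $b\ne a$. □

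For $s\ge0$ define
$$Z^a_s(V)=\int\exp\Big\{-\theta H_V-sN^a(V)-A\tau\sum_{z\in\partial V}M^a_z\Big\}\,d\nu, \tag{3.1}$$
where the constant $A$ is supplied by Lemma 2. For $V=T$ there is no boundary term.

On every sufficiently large torus there is a configuration $G'$ which is $(a,\delta',r)$-regular everywhere. Indeed, the periods of the torus lie within bounded distance of periods of $G_a$, so we may take the image of $G_a$ under a linear map close to the identity.

If each point of $G'$ is moved by less than $\delta'$, then all labels are $a$, and $e'\le3w^{-2}$ everywhere by (A3) and (2.1). The $\nu$-probability of these configurations is at least $\exp(-C'|T|)$, with $C'$ independent of $\theta$. Consequently
$$\exp(-4\tau|T|/w)\le Z^a_s(T)\le1\qquad(s\ge0). \tag{3.2}$$

**Lemma 2.** *There is a constant $A$, depending only on $e$ and the ground states, such that for every sufficiently large torus $T$, every set of cells $V\subset T$ and $0\le s\le m\tau/2$,*
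$$Z^a_s(V)\,Z^a_s(V^c)\le Z^a_s(T)\exp\{m\tau(|\partial V|+|\partial V^c|)\}.$$

*Proof.* Put $D=\partial V\cup\partial V^c$. For $t\in[w/8,w/4]$, let $F_t$ be the set of points whose distance in the maximum norm from the common boundary of $V$ and $V^c$ is less than $t$. It is contained in the cells of $D$. Let
$$\Phi_t(\mathbf x)=\int\exp\Big\{-\theta\int_{F_t+B_R}e'\big(((\mathbf x\setminus F_t)\cup(\mathbf y\cap F_t))-u\big)\,du\Big\}\,\nu(d\mathbf y).$$
Writing $E_t$ for the average over $t$, we claim that
$$E_t\log\Phi_t(\mathbf x)\ge-\tau\sum_{z\in D}(AM^a_z+m/2) \tag{3.3}$$
whenever $H_V(\mathbf x)+H_{V^c}(\mathbf x)<\infty$. To prove this we construct a filling of $F_t$.

*Plates.* In each cell, the hyperplanes at distance $t$ from its faces define $3^d$ boxes. The boundary of $F_t$ is a union of faces of these boxes. Divide each such face, by a fixed grid, into $(d-1)$-dimensional cubes of side $L$. Those at distance at least $3L$ from the rim of the face are called *plates*.

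A plate is *clean* if it contains an $a$-regular point, and no point of $\mathbf x$ within distance $L$ of the plate lies within $4\delta$ of its hyperplane. By periodicity, each clean plate has a vector $v$, with $|v|<C_1$, such that $G'+v$ is $2\delta$-close to $\mathbf x$ within distance $2L$ of the plate.

*The filling.* For a clean plate let $\zeta$ be the normal coordinate, positive towards $F_t$. Consider the prism over the plate given by $-C_1<\zeta<\ell$. These prisms are disjoint. Move each point of $G'$ in the prism by $g(\zeta)v$, where $g=1$ for $\zeta\le\ell/2$ and $g$ decreases linearly to 0 at $\zeta=\ell$.

Call the lateral sides of the prisms, and the boundary of $F_t$ outside the clean plates, *cracks*. Discard the new points which lie outside $F_t$ or within distance $C_2$ of a crack, where $C_2$ is large compared with $C_1+R$. Finally move each remaining point arbitrarily by less than $\delta'$.

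Near a clean plate, matched points of $\mathbf x$ and $G'+v$ lie on the same side of the hyperplane, at distance at least $2\delta$ from it. Thus the filling lies in $F_t$, and no site is duplicated or lost at the junction. Away from the cracks, the union of the filling and $\mathbf x\setminus F_t$ is therefore $(a,C/\ell,R)$-regular near the prisms, and $(a,2\delta',R)$-regular in the rest of $F_t$. Each new point and its neighbours form part of such a regular pattern, so the hard core is respected.

*The energy.* By (A3), the regular part of the prisms costs $C\ell\cdot o(1/\ell)$ per unit area of plate. This is arbitrarily small for large $\ell$. The regular part of the rest of $F_t$ costs at most $3w^{d-2}$ per cell.

By (A1), the energy within bounded distance of the cracks is at most $C$ times the volume of that neighbourhood, plus $C$ times the number of crowded points of $\mathbf x$ near the boundary of $F_t$. After averaging over $t$, the contributions from a cell $z\in D$ are bounded by $Cw^{d-1}$ times the following quantities:

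- $M^a_z$, for the plates with no $a$-regular point and for the crowded points;
- $\delta L^{d-1}(n_0+M^a_z)$, for the other unclean plates, since a point of $\mathbf x$ spoils at most $C$ plates, and does so for a set of $t$ of measure at most $C\delta$;
- $\ell/L$, for the lateral sides;
- $L/w$, for the rims of the faces.

None of these constants $C$ depends on the parameters. The fillings have $\nu$-probability at least $\exp(-C'|D|)$, with $C'$ independent of $\theta$. This proves (3.3).

By Jensen's inequality and (3.3),
$$\exp\Big(-A\tau\sum_{z\in D}M^a_z\Big)\le \exp(m\tau|D|/2)\,E_t\Phi_t .$$
Moreover, $H_V+H_{V^c}$ is at least the integral of $e'$ outside $F_t+B_R$. Both that integral and $N^a(T\setminus D)$ depend only on $\mathbf x\setminus F_t$. Integrating, we obtain
$$Z^a_s(V)Z^a_s(V^c)\le \exp(m\tau|D|/2)\int\exp\{-\theta H_T-sN^a(T\setminus D)\}\,d\nu .$$
The last integral is at most $\exp(s|D|)Z^a_s(T)$. □

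## 4. Bounds on partition functions

In this section we bound the partition function of each phase, stable or not, in an arbitrary domain.

The functions $|T|^{-1}\log Z^a_s(T)$ are bounded and 1-Lipschitz in $s$. Take tori with $n!$ cells on a side, and pass to a subsequence along which these functions converge, for all $a$ and $s$, to limits $p_a(s)$. The number $p=p_a(0)$ does not depend on $a$. By (3.2),
$$-m^2\tau/4\le p_a(s)\le0. \tag{4.1}$$
Let $s_a$ minimize $p_a(s)+ms$ over $s\ge0$. Then $p_a(s_a)\le p-ms_a$, and so $s_a\le m\tau/4$.

We shall use the inequality of Finner (1992). If $Y_1,\dots,Y_j$ are non-negative functions of independent random elements, and each element enters at most $n$ of them, then $E\prod_iY_i^{1/n}\le\prod_i(EY_i)^{1/n}$.

**Lemma 3.** *For every finite set $V$ of cells in $\mathbb R^d$,*
$$Z^a_{s_a}(V)\le\exp\{(p-ms_a)|V|+Cm\tau|\partial V|\}.$$

*Proof.* Fix $s\in(s_a,m\tau/2]$, and consider the probability measure on $T$ with normalizing constant $Z^a_s(T)$. The probability that $N^a(T)>2m|T|$ is at most
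$$\exp\{-2m(s-s_a)|T|\}\,Z^a_{s_a}(T)/Z^a_s(T).$$
This tends to zero, because $p_a(s_a)-p_a(s)\le m(s-s_a)$. By (3.2), the probability that $H_T>w^{d-1}|T|$ also tends to zero. Hence, with probability at least $\frac12$ on large tori,
$$\sum_{z\in T}M^a_z\le m|T|+N^a(T)+Cw^{-d}H_T\le4m|T|. \tag{4.2}$$

Place $j$ mutually non-adjacent translates of $V$ in $T$, in a periodic array with a fixed period. Let $W$ be the complement of their union. For each of the $|T|$ grid translations $i$ of the torus, let $Y_i$ be the integrand in (3.1) for $W+i$. Each cell belongs to $|W|$ of the sets $W+i$ and to $|\partial W|$ of their boundaries. Since $e'\ge0$,
$$\prod_iY_i^{1/|W|}\ge\exp\Big\{-\theta H_T-sN^a(T)-A\tau\frac{|\partial W|}{|W|}\sum_{z\in T}M^a_z\Big\}.$$
Integrating over the event (4.2) and applying Finner's inequality gives
$$\log Z^a_s(W)\ge\frac{|W|}{|T|}\log Z^a_s(T)-\log2-4Am\tau|\partial W|.$$

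On the other hand, Lemma 2 gives
$$j\log Z^a_s(V)+\log Z^a_s(W)\le\log Z^a_s(T)+m\tau(j|\partial V|+|\partial W|).$$
We have $|T|-|W|=j|V|$ and $|\partial W|\le3^dj|\partial V|$. Subtracting, dividing by $j$ and letting the torus grow, we find
$$\log Z^a_s(V)\le p_a(s)|V|+Cm\tau|\partial V|.$$
Now let $s\downarrow s_a$. □

We next remove the auxiliary field. Given a configuration in $V$, take the union of the blocks $\hat z\subset V$ of its defects. The connected components of this union are called *contours*. A maximal disjoint family of these blocks in a contour $\Gamma$ has at least $7^{-d}|\Gamma|$ members. Therefore
$$\theta H_\Gamma\ge\kappa'\tau|\Gamma|,\qquad \kappa'=7^{-d}\kappa. \tag{4.3}$$

The *holes* of $\Gamma$ are the finite components of its complement, and $\bar\Gamma$ is the union of $\Gamma$ and its holes. A contour is *external* if it lies in no hole of another.

We use the following fact about our adjacency relation (Timár 2013). If $\Gamma$ is finite and connected, and $D$ is a component of its complement, then the cells of $D$ adjacent to $\Gamma$ form a connected set. For a contour, these cells belong to no contour. In particular a path can be diverted around any $\bar\Gamma$.

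Call a configuration in $V$ *$a$-admissible* if every cell of $\partial V$ has label $a$, and every contour satisfies $\bar\Gamma\subset V\setminus\partial V$. Give the cells outside $V$ the label $a$. By Lemma 1, adjacent cells outside the contours then have equal non-zero labels. It follows that all cells outside the sets $\bar\Gamma$ have label $a$, and that the configuration in each hole is $b$-admissible for some $b$. Put
$$\Xi^a(V)=\int\mathbf 1\{\mathbf x\text{ is $a$-admissible in }V\}\exp(-\theta H_V)\,d\nu .$$

**Lemma 4.** *There is a constant $C_3$ such that, for all $a$ and all finite $V$,*
$$\Xi^a(V)\le\exp\{p|V|+C_3m\tau|\partial V|\}.$$

*Proof.* Let $C_3$ be the sum of $A$ and the constant in Lemma 3. We use induction on $|V|$, for all $a$ simultaneously; the empty set is trivial. Write $s=s_a$ and $s'=\min(s,1)$.

For an admissible configuration, expand the identity
$$1=\prod_{\Gamma\text{ external}}\Big[\exp\{-sN^a(\bar\Gamma)\}+\big(1-\exp\{-sN^a(\bar\Gamma)\}\big)\Big].$$
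The second term in the bracket is at most $s'|\bar\Gamma|$. Hence
$$1\le\sum_{\mathcal G}\exp\{-sN^a(V_{\mathcal G})\}\prod_{\Gamma\in\mathcal G}s'|\bar\Gamma|, \tag{4.4}$$
where $\mathcal G$ runs over the subfamilies of the external contours and $V_{\mathcal G}=V\setminus\bigcup_{\mathcal G}\bar\Gamma$.

Insert (4.4) in the definition of $\Xi^a(V)$, and fix $\mathcal G$. The cells of $\partial V_{\mathcal G}$ have label $a$, so their misfits are at most $m$. By superadditivity, independence under $\nu$ and (4.3), the contribution of $\mathcal G$ is at most
$$\exp(Am\tau|\partial V_{\mathcal G}|)\,Z^a_s(V_{\mathcal G})\prod_{\Gamma\in\mathcal G}\Big[s'|\bar\Gamma|\exp(-\kappa'\tau|\Gamma|)\prod_{D\text{ hole of }\Gamma}\ \sum_{b}\Xi^b(D)\Big].$$

Apply Lemma 3 to $V_{\mathcal G}$ and the induction hypothesis to the holes. A contour creates at most $3^d|\Gamma|$ boundary cells and at most as many holes. Also $|\bar\Gamma|\le|\Gamma|^d$, and $-p\le m\tau$ by (4.1). Since $m/\kappa'$ is small and $\tau$ is large, we obtain
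$$\Xi^a(V)\le\exp\{p|V|+C_3m\tau|\partial V|\}\;\Sigma(V),$$
where
$$\Sigma(V)=\sum_{\mathcal G}\exp(-ms|V_{\mathcal G}|)\prod_{\Gamma\in\mathcal G}s'\exp(-\kappa'\tau|\Gamma|/2).$$
Here we may sum over all families of connected sets $\Gamma$ for which the $\bar\Gamma$ are disjoint subsets of $V$.

It remains to see that $\Sigma(V)\le1$ for every finite $V$. The lexicographically first cell $z$ of $V$ belongs either to $V_{\mathcal G}$ or to some $\Gamma\in\mathcal G$. Remove $z$ in the first case and $\bar\Gamma$ in the second. By induction on $|V|$,
$$\Sigma(V)\le\exp(-ms)+s'\sum_{\Gamma\ni z}\exp(-\kappa'\tau|\Gamma|/2).$$
At most $C^n$ connected sets of $n$ cells contain $z$, so the last sum is at most $m/2$ for large $\tau$. Since $\exp(-ms)\le1-ms'/2$, the result follows. □

## 5. The phase diagram

We now pass to infinite volume. Let $Q$ run through the cubes obtained by cutting open the tori of Section 4.

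**Lemma 5.** *Let $X$ be a Gibbs process for $e'$, and let $\mathcal A_Q$ be events depending on the configuration in $Q$. If*
$$\limsup|Q|^{-1}\log\int_{\mathcal A_Q}\exp(-\theta H_Q)\,d\nu<p,$$
*then $P(X\in\mathcal A_Q)\to0$.*

*Proof.* Under the torus measure with $s=0$, the energy is $O(|T|)$ with probability tending to one, and by (A1) so is the number of points. By translation invariance, the two outer layers of cells of $Q$ contain $O(|\partial Q|)$ points with probability at least $\frac12$. Deleting the points in $\partial Q$ then raises the energy by $O(|\partial Q|)$. Hence
$$\int\mathbf 1\{\mathbf x\cap\partial Q=\emptyset\}\exp(-\theta H_Q)\,d\nu\ge\exp\{p|Q|-o(|Q|)\}. \tag{5.1}$$

With probability tending to one, $X$ has $o(|Q|)$ points in the cells surrounding $Q$. For such boundary conditions, (A1) and (5.1) bound the normalizing constant in $Q$ from below. The conditional density of $X\cap Q$ is thus at most $\exp\{-\theta H_Q-p|Q|+o(|Q|)\}$. □

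*Proof of Theorem 1.* Form the contours in $Q$, now treating the cells of $\partial Q$ as additional defects and intersecting their blocks with $Q$. Fix $j\ge1$. Let $B$ be the union of the contour containing $\partial Q$ and all contours of diameter at least $j$, measured in cells in the maximum norm.

No remaining contour can surround any part of $B$. By the connectivity argument of Section 4, the configuration in each component of $Q\setminus B$ is therefore $b$-admissible for some $b$. As in (4.3), $\theta H_B\ge\kappa'\tau(|B|-C|\partial Q|)$. Lemma 4 now shows that the integral of $\exp(-\theta H_Q)$ over the configurations with a given set $B$ is at most
$$\exp\{p|Q|-\kappa'\tau|B|/2+O(|\partial Q|)\}.$$
Each component of $B$ has at least $j$ cells. Put $\varrho=\exp(-\kappa'\tau/8)$. Summing over the components gives
$$\int\exp\{-\theta H_Q+\kappa'\tau|B|/4\}\,d\nu\le\exp\{(p+\varrho^j)|Q|+O(|\partial Q|)\}. \tag{5.2}$$

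Since $\kappa'\tau/4\ge2$, Lemma 5 implies that $|B|\le\varrho^j|Q|$ with probability tending to one. Now consider the contours of $X$ in the whole space. By stationarity, a given cell belongs to a contour of diameter at least $j$ with probability at most $\varrho^j$. Thus all contours are finite, and the expected number of sets $\bar\Gamma$ containing a given cell is at most $\sum_{j\ge1}(2j+1)^d\varrho^j\le m$.

Almost surely, then, the cells outside all the $\bar\Gamma$ form a non-empty connected set. By Lemma 1 they have a common label $a(X)\ne0$. The expected proportion of $a(X)$-regular points in $Q$ is at least $(1-m)^2$. If $X$ is ergodic, the proportion of $b$-regular points converges almost surely to $P(X\text{ is $b$-regular at }0)$ for each $b$. One of these probabilities is therefore at least $1-2m$. □

Note that (5.1) and (5.2), with $j\to\infty$, identify $p/w^d$ with the free-boundary pressure
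$$\lim\,\mathrm{vol}(Q)^{-1}\log\int\exp(-\theta H_Q)\,d\nu,$$
which exists by subadditivity.

*Proof of Theorem 2.* Let $\mathcal P(h)$ be the free-boundary pressure of $e+h\cdot f$, and let $X$ be an ergodic Gibbs process at $h$. Lemma 5 and the ergodic theorem give
$$\mathcal P(h)\le-\theta E(e+h\cdot f)(X),\qquad \mathcal P(h')\ge\mathcal P(h)-\theta(h'-h)\cdot Ef(X). \tag{5.3}$$
Integrating over small perturbations of $G_b$ shows that $-\mathcal P(h)/\theta\le h\cdot\bar f_b+o(1)$ as $\theta\to\infty$, uniformly in $h$. Hence
$$Ee(X)+h\cdot Ef(X)\le\min_b h\cdot\bar f_b+o(1). \tag{5.4}$$
In particular, $Ee(X)\le C\varepsilon+o(1)$.

(i) If $\mathbf x$ is $(a,\delta,r)$-regular at 0, with $\delta$ small and $r$ large, the average of $f(\mathbf x-u)$ over $B_{r-R}$ is close to $\bar f_a$. In phase $a$, the complementary event contributes at most $C(\eta+Ee(X))$ to the mean of this average. Thus, for any given $\varsigma>0$, Theorem 1 yields
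$$|Ef(X)-\bar f_a|\le\varsigma \tag{5.5}$$
once $\varepsilon$ is small and $\theta$ is large.

By (A4), the conditional intensities are bounded, have finite range and are uniformly continuous in $h$. We use three standard facts about such models (see Dereudre 2019). Gibbs processes exist, and their ergodic components are Gibbs. Also, by Poisson domination, Gibbs processes at $h_n\to h$ have a subsequence converging on local events to a Gibbs process at $h$. The bound in Theorem 1 passes to this limit, and hence to one of its ergodic components. So the $S_a$ are closed and cover the ball.

(ii) The coordinates $y_a=h\cdot(\bar f_a-k^{-1}\sum_b\bar f_b)$ identify $\mathbb R^{k-1}$ with $\{\sum_a y_a=0\}$. For a suitable $c>0$, the simplex $\{y_a\le c\varepsilon\text{ for all }a\}$ lies in the ball. By (5.4) and (5.5), $h\in S_a$ implies $y_a\le\varsigma\varepsilon+o(1)$. Taking $\varsigma<c/2$ and $\theta$ large, we see that $S_a$ misses the facet $y_a=c\varepsilon$.

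For every $J$, the face on which $y_a=c\varepsilon$ for all $a\notin J$ is therefore covered by the $S_a$ with $a\in J$, and meets no other $S_a$. By the Knaster–Kuratowski–Mazurkiewicz lemma, this face contains a point of $\bigcap_{a\in J}S_a$.

(iii) Let $X$ and $X'$ be ergodic Gibbs processes at $h$ and $h'$. The second inequality of (5.3), used in both directions, gives $(h-h')\cdot(Ef(X)-Ef(X'))\le0$. If $h,h'\in\bigcap_{a\in J}S_a$, it follows from (5.5) that
$$|(h-h')\cdot(\bar f_a-\bar f_b)|\le2\varsigma|h-h'|\qquad(a,b\in J).$$
For small $\varsigma$, the projection of $h-h'$ on the span of these vectors $\bar f_a-\bar f_b$ has length at most $|h-h'|/2$. The intersection is thus a Lipschitz graph over a subset of the orthogonal complement, which has dimension $k-|J|$. □

## 6. The inhibitory area-interaction process

In this section $d=2$ and $|\cdot|$ denotes area. For an odd integer $N\ge3$ and small $\lambda>0$, define a grain in polar coordinates by
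$$K_\lambda=\{(r,\varphi):r^2\le1+2\lambda g(\varphi)\},\qquad g(\varphi)=\cos6N\varphi-\cos12\varphi .$$
It is smooth, convex and invariant under rotation by $\pi/3$, and it tends to the unit disc as $\lambda\to0$. Put $U^\lambda_{\mathbf x}=\mathbf x+K_\lambda$.

**Theorem 3.** *Let $N\ge3$ be odd and let $\lambda>0$ be sufficiently small. There is $\gamma_0\in(0,1)$ such that, for each $\gamma\in(0,\gamma_0)$, there are $(N-1)/2$ distinct activities $\beta_j(\gamma)$ at which the area-interaction model with grain $K_\lambda$ has two ergodic Gibbs processes of different intensities. These locally resemble two triangular lattices whose orientations differ by $\pi/6+O(\lambda)$. Moreover,*
$$\lim_{\gamma\to0}\frac{\log\beta_j(\gamma)}{\log\gamma}=\pi\Big(1-\frac jN\Big)+O(\lambda),\qquad 1\le j\le\frac{N-1}2 .$$

With $\gamma=\exp(-\theta)$ and $\beta=\gamma^v$, the energy on a torus $T$ may be taken to be
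$$H^{\lambda,v,q}(\mathbf x)=v\,n(\mathbf x)-|U^\lambda_{\mathbf x}|+q|T|, \tag{6.1}$$
where the constant $q$ is at our disposal. We must write (6.1) as the integral of a density satisfying (A1)–(A3). We begin with the disc, using a local form of the classical Voronoi cell argument of Fejes Tóth (1953).

Fix $q\in(0,1)$. For a triangle $S$ with apex at the origin and apex angle $\omega$, put $W(S)=|S\cap B_1|-q|S|$. Put also
$$\rho=4/q,\qquad \psi=\arctan(q/\sqrt3),\qquad v=\pi-6\psi .$$

**Lemma 6.** *There are $\sigma,\sigma'>0$ with $6\sigma+2\pi\sigma'=v$ such that*
$$D(S)=\sigma+\sigma'\omega-W(S)\ge0$$
*for all $S$. If $D(S)\to0$, then $S$ tends, up to rotation, to the isosceles triangle with apex angle $\pi/3$ and height $\cos\psi$. If $S$ has a vertex at distance at least $\rho$ from the origin, then $D(S)\ge\sigma$.*

*Proof.* Suppose that a side from the origin has length at least $\rho$, and let $y$ be the height over that side. Then $|S\cap B_1|\le2y$ and $|S|\ge\rho y/2$, so $W(S)\le0$. Degenerate triangles have $W=0$, and small ones have $W>0$. For fixed $\omega\in(0,\pi)$, the maximum of $W$ is therefore attained at a proper triangle.

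Translating and turning the base of a maximizer shows that its intersection with $B_1$ has relative length $q$ and the same midpoint as the base. The triangle is thus isosceles, with height $\cos\psi'$, where $\tan\psi'=q\tan(\omega/2)$. The maximum equals
$$F(\omega)=\omega/2-\arctan(q\tan(\omega/2)).$$
The derivative
$$F'(\omega)=\frac12-\frac{q}{2(\cos^2(\omega/2)+q^2\sin^2(\omega/2))}$$
is strictly decreasing, and it is positive at $\pi/3$. Let $\sigma+\sigma'\omega$ be the tangent to $F$ at $\pi/3$. The assertions follow from strict concavity, $F(0)=0$, uniqueness of the maximizer and compactness. □

Let $\mathcal M$ be the family of equilateral triangles of side $2\cos\psi\in(\sqrt3,2)$. For a triangle $\Delta$ near $\mathcal M$, put
$$\Psi(\Delta;\lambda,q')=q'|\Delta|-\Big|\Delta\cap\bigcup_{\xi\text{ vertex of }\Delta}(\xi+K_\lambda)\Big| .$$
All boundaries involved cross transversally, so $\Psi$ is smooth for small $\lambda$. We identify triangles which are translates of each other.

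**Lemma 7.** *Let $\psi=j\pi/(6N)$, where $1\le j<N/2$. There is a compact neighbourhood $\mathcal O$ of $\mathcal M$ with the following property. For small $\lambda>0$ there are $q'=q+O(\lambda)$ and $v'=v+O(\lambda)$ such that*
$$E(\Delta)=v'/2+\Psi(\Delta;\lambda,q')\ge0\qquad(\Delta\in\mathcal O),$$
*with equality exactly at $\pm\Delta_1$ and $\pm\Delta_2$. Here $\Delta_1$ and $\Delta_2$ are equilateral, have different areas, and differ in orientation by $\pi/6+O(\lambda)$.*

*Proof.* Use as coordinates the side lengths $l_1,l_2,l_3$ and the direction $\varphi$ of one side. For $\lambda=0$ and $q'=q$,
$$\Psi=q|\Delta|-\frac\pi2+\frac12\sum_iI(l_i),$$
where $I(l)$ is the overlap of two unit discs with centres at distance $l$. On $\mathcal M$ we have $I'=-2\sin\psi$ and $I''=\cot\psi=\sqrt3/q$. There the gradient of $\Psi$ vanishes and $\Psi=-v/2$.

By Heron's formula, the Hessian of $|\Delta|$ in the side lengths has eigenvalues $\sqrt3/6$, $-\sqrt3/2$ and $-\sqrt3/2$. The least eigenvalue of the corresponding Hessian of $\Psi$ is therefore $\frac{\sqrt3}2(q^{-1}-q)>0$.

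By the implicit function theorem, the minimum of $\Psi$ over the side lengths near $\mathcal M$ is attained at a unique point. It has the form $\Psi_0(q')+\lambda\Psi_1(\varphi,\lambda,q')$ with $\Psi_1$ smooth. At $\lambda=0$, the $\lambda$-derivative of the covered area is the integral of $g$ over the three exposed circular arcs. Since $g$ has period $\pi/3$ and mean zero, we get, with $\psi'=\arctan(q'/\sqrt3)$,
$$\Psi_1(\varphi,0,q')=3\int_{\varphi-\psi'}^{\varphi+\psi'}g=\frac{\sin6N\psi'}N\cos6N\varphi-\frac{\sin12\psi'}2\cos12\varphi .$$

At $q'=q$ the first term vanishes, while $\sin12\psi>0$. The minima are the multiples of $\pi/6$. They are non-degenerate, so they persist for nearby $(\lambda,q')$. Under rotation by $\pi/3$ they form two classes. By local uniqueness and invariance under rotation by $2\pi/3$, the corresponding triangles are equilateral.

As $N$ is odd, the two local minimum values of $\Psi$ differ by $\lambda(2N^{-1}\sin6N\psi'+O(\lambda))$, and this expansion may be differentiated in $q'$. The difference has a simple zero at some $q'=q+O(\lambda)$. Its derivative there is $|\Delta_1|-|\Delta_2|$, so the areas differ. Take $-v'/2$ to be the common minimum. □

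*Proof of Theorem 3.* Fix $j$, and take $q,v,q',v'$ as in Lemma 7. We refer to the points of $\mathbf x$ as sites.

*The disc.* Intersect the Voronoi cell of each site with the open disc of radius $\rho$ about it. Divide the result, by rays from the site, into circular sectors and triangles $S$ based on its straight sides. Let $i(S)\in\{0,1,2\}$ be the number of vertices of $S$ at distance $\rho$ from the site.

Call a Delaunay triangle a *face* if its circumradius is less than $\rho$. Cocircular sites are triangulated by a fixed translation-invariant rule, with Voronoi sides of length zero. Let $\omega_\xi$ be the angle at the site $\xi$ which is not covered by faces.

Counting base vertices and angles, we have
$$2\,\#\{S\}=6\,\#\{\text{faces}\}+\sum_Si(S),\qquad 2\pi n(\mathbf x)=\pi\,\#\{\text{faces}\}+\sum_\xi\omega_\xi .$$
Together with $v=6\sigma+2\pi\sigma'$, these give
$$H^{0,v,q}=\sum_S\Big(D(S)-\frac\sigma2i(S)\Big)+\sum_{\text{sectors}}\Big(\sigma'+\frac{q\rho^2-1}2\Big)\omega+\frac{3\sigma}\pi\sum_\xi\omega_\xi+q\,|T\setminus(\mathbf x+B_\rho)|, \tag{6.2}$$
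where $\omega$ is the angle of the sector. Each term is locally determined, and is non-negative by Lemma 6.

Pass the term of each $S$ with $i(S)\le1$ to the faces whose circumcentres are vertices of $S$. If $i(S)=0$ and the altitude from the site meets the base, split $S$ along the altitude. Each of the two right-angled triangles then passes on $\sigma/2+\sigma'\omega-W$, which is half the value of $D$ at its isosceles double. In the other cases divide the term equally among the faces concerned; by Lemma 6, these shares are bounded away from zero.

Call a face *good* if its six shares total less than a small constant $c_1$. Its shares then come from six right-angled triangles which tile it. By Lemma 6 it belongs to $\mathcal O$, and its total is $v/2+\Psi(\Delta;0,q)$. There is also a face on the other side of each of its edges.

Call a site *good* if it is completely surrounded by good faces, and *bad* otherwise. A bad site either belongs to a face which is not good, or has $\omega_\xi=2\pi$. We can therefore assign to each bad site an amount at least $c_2>0$ from (6.2), without using the good faces. Good sites are at distance at least 1 from all other sites.

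*The perturbed grain.* Call a face *interior* if it is at distance more than 10 from every bad site. An interior face is good, and meets only the grains of its own vertices. Passing from $H^{0,v,q}$ to $H^{\lambda,v',q'}$ changes its term to $E(\Delta)$, if the change in $v$ at each site is distributed according to angle. The last term of (6.2) merely has $q$ replaced by $q'$.

All other changes occur within a bounded distance of a bad site. They are $O(\lambda)$ per site and $O(\lambda)$ per unit area. Charge the change due to a bad site to that site, and each remaining change to a nearest bad site. Since good sites are separated, each bad site is charged $O(\lambda)$, which is less than $c_2/2$ for small $\lambda$.

We have written $H^{\lambda,v',q'}$ as a sum of non-negative local terms. Place each term at its site or circumcentre, leave the area term where it is, and let $e(\mathbf x)$ be the total in $B_2$ divided by $|B_2|$. This density has finite range and integrates to (6.1) on every large torus. It therefore defines the area-interaction model.

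*The assumptions.* The first bound in (A1) holds because each bad site carries at least $c_2/2$ and good sites are separated. The second holds because each term of (6.2) is bounded and the Delaunay graph is planar.

Let $G_1$ and $G_2$ be the lattices generated by the sides of $\Delta_1$ and $\Delta_2$. Suppose that the energy in a large disc is small. Then, away from the boundary of the disc, there are no bad sites and no large empty regions. All faces there are interior, with $E(\Delta)$ small, so each is close to one of $\pm\Delta_1,\pm\Delta_2$. The sides of $\Delta_1$ and $\Delta_2$ have different directions, so adjacent faces correspond to the same lattice. This proves (A2).

Near a ground state only the terms $E(\Delta)$ are present. They are $O(\delta^2)$, which proves (A3). The two lattices have different intensities and the conditional intensity is bounded, so (2.2) satisfies (A4).

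By Theorem 2, for all large $\theta$ the two phases coexist, with different intensities, at $\beta=\gamma^{v'+h}$, where $h\to0$ as $\theta\to\infty$. Finally, $v'=\pi(1-j/N)+O(\lambda)$, and these values are distinct for small $\lambda$. □

The value of $\gamma_0$ obtained here is not uniform as $\lambda\to0$. For the disc, all rotations of the triangular lattice are ground states. The collar in Lemma 2 absorbs a mismatch in position but not one in orientation, so that case needs a further idea.
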